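\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathfrak K}
\newcommand{\J}{\mathcal J}
\newcommand{\hW}{\widehat W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Classification of nonnegative time-consistent criteria\\ for pay-as-you-go pension schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

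\begin{abstract}
A social planner runs a pay-as-you-go scheme with a guaranteed minimum pension and a buffer fund that must stay above a stochastic floor. We classify her time-consistent forward criteria that are nonnegative, concave and of sublinear growth in wealth. Smoothness is neither required nor asserted. The market is an incomplete It\^o market, demographic risk need not be hedgeable, the floor is any feasible continuous process, and cohorts may have different concave utilities. Criteria exist if and only if the infinite-horizon value of pensions is finite and sublinear. Up to an additive normalization, they are then in bijection with the pure-investment forward utilities of the same class that pass a test involving only myopic policies. For a constant market and deterministic data, this gives a Widder representation of all deterministic criteria in the class. If moreover the surplus of the scheme grows exponentially, every Widder measure occurs as long as the growth rate does not exceed that of the growth-optimal portfolio. Beyond that rate, the measures that occur are characterized by a series test of Wiener type.
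\end{abstract}

\section*{Introduction}

A pay-as-you-go (PAYG) pension scheme has no terminal date. Its manager must pay adequate pensions, respect a debt limit and keep reserves for later generations, under demographic risks that cannot be traded. The forward utilities of Musiela and Zariphopoulou (see \cite{MZ10}, \cite{EM13}) suit this problem, because they rank policies consistently over all horizons. Hillairet, Kaaka\"i and Mrad \cite{HKM22} brought them to PAYG schemes. They derive a sufficient consistency equation and the associated optimal policy. They also show that, under their regularity and Inada assumptions, the floor of the buffer fund must itself be a fund paying the minimum pension. In their solved examples all cohorts share one constant relative risk aversion (CRRA), and consistency holds up to a stopping time that may be finite.

This leaves a basic question open. Given the demography, the floor and the pensioners' preferences, \emph{what are all the criteria that remain consistent forever?} We answer it for nonnegative concave criteria of sublinear growth, for any feasible continuous floor in an incomplete It\^o market. There are two main contributions.

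The first is a structure theorem. We attach to each criterion $U$ a forward utility $H$ of \emph{pure investment}, that is, for the same market with no contributions and no pensions. We call $H$ the legacy of $U$. Theorem \ref{main} shows that $U$ is recovered from $H$ by a variational formula, and identifies exactly which $H$ occur. Theorem \ref{myopic} reduces this last condition to the evaluation of myopic policies. Thus the known constructions of nonnegative forward utilities (\cite{MZ10}, \cite{EM13}, \cite{LZ17}) carry over to the pension problem whenever they pass the test, and every criterion comes from a pure-investment one. The result is a nonlinear analogue of the Riesz decomposition of superharmonic functions.

The second contribution makes the classification explicit. For CRRA legacies with risk aversion below one, the test is a moment condition (Theorem \ref{crra}). For a constant market and deterministic data, all deterministic criteria are parametrized by measures (Theorem \ref{widder}). For nonnegative utilities, this extends the Widder representation of \cite{MZ10} and \cite{BRT09} to a problem with income and a borrowing constraint, where duality leads to a free boundary problem (\cite{HP93}, \cite{EJ98}) instead of the heat equation. A threshold appears when the surplus grows at a constant rate $g$. With interest rate $r$ and risk premium $\eta$, every measure occurs if $g\le r+\|\eta\|^2/2$. Above this rate we give a necessary and sufficient series test.

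The closest earlier result is due to K\"allblad \cite{Kal20}. She decomposes zero-volatility forward investment--consumption criteria, without income, into a pure-investment criterion and an infinite-horizon Merton criterion. A residual forward component also appears in the homothetic examples of \cite{BMZ26}. Those settings reduce to linear equations, which are not available here. General consumption criteria without income are studied in \cite{EHM18}, and particular criteria for funded pensions are built in \cite{NC24}. Liang, Sun and Zariphopoulou \cite{LSZ25} value a bounded endowment of finite maturity by using a given forward utility as terminal utility. Corollary \ref{cor} shows that the limit of this recipe produces every criterion in our class. For the backward problem with labor income in incomplete markets, see \cite{MS20}.

Two limits should be stated. Nonnegativity, which \cite{HKM22} also requires, excludes CRRA utilities of the \emph{fund} with risk aversion at least one. It does not restrict the pensioners' risk aversion. Also, our criteria satisfy the dynamic programming principle, but we do not prove that they are classical solutions of a stochastic PDE.

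Section \ref{s1} presents the model and reduces the floor to a normal form. Section \ref{s2} defines the criteria. The classification is stated and proved in Section \ref{s3}. Section \ref{s4} applies it to CRRA utilities and their mixtures.

\section{The model}\label{s1}

The filtration $(\F_t)$ is the augmented filtration of a multidimensional Brownian motion $W$, and $\E_t=\E[\,\cdot\,|\F_t]$.

\subsection{Pension system and buffer fund}

We use the model of \cite{HKM22}. Workers pay contributions at the aggregate rate $C_t$. The guaranteed pensions cost $P^{min}_t>0$, and the planner multiplies all of them by a factor $\rho_t\ge1$. The processes $C$ and $P^{min}$ are progressively measurable and locally integrable, and may depend in any way on a stochastic population and on wages.

The market has short rate $r_t$ and risk premium $\eta_t\in\mathcal R_t$, where $\mathcal R_t$ is the span of the volatility vectors of the traded assets. We assume $\int_0^T(|r_t|+\|\eta_t\|^2)dt<\infty$ for all $T$, and write
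\[
D_t=e^{-\int_0^tr_sds},\qquad d\hW_t=dW_t+\eta_tdt .
\]
A \emph{portfolio} is a progressively measurable, locally square integrable process $\pi_t\in\mathcal R_t$. The buffer fund evolves as
\[
dF_t=(r_tF_t+C_t-\rho_tP^{min}_t)dt+\pi_t\cdot d\hW_t ,
\]
and must satisfy $F\ge\K$, where the floor $\K$ is continuous and adapted. \emph{We assume throughout that the floor is feasible}: some initial capital and some strategy with $\rho\ge1$ give $F\ge\K$.

Let $\mathcal Y$ be the set of stochastic exponentials $Y^\nu=\mathcal E(\int(\nu-\eta)\cdot dW)$ with $\nu_t\in\mathcal R_t^\perp$. We shall use three known results.
\begin{itemize}
\item[(K)] \cite[Lemma A1.1]{DS94} A sequence $(f_j)$ of nonnegative functions on a $\sigma$-finite measure space has forward convex combinations $g_j\in\mathrm{conv}(f_j,f_{j+1},\dots)$ converging a.e.\ in $[0,\infty]$. By taking a disjoint union, the same weights can serve for countably many sequences.
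\item[(OD)] \cite[Theorem 1.4]{KK15} If $M$ is c\`adl\`ag, locally bounded, and $YM$ is a local submartingale for all $Y\in\mathcal Y$, then $M=M_0+\int\pi\cdot d\hW+A$. Here $\pi$ is a portfolio and $A$ is adapted, c\`adl\`ag, nondecreasing and locally bounded, with $A_0=0$.
\item[(SH)] (Superhedging of American claims \cite[Section 3]{Kra96}, in conditional form.) Let $\sigma\le\sigma'$ be bounded stopping times with $\int_\sigma^{\sigma'}\|\eta\|^2dt$ bounded. Let $L\ge0$ be c\`adl\`ag and adapted, and $\zeta$ finite and $\F_\sigma$-measurable. Suppose $\E^{\mathbb Q}[L_\tau|\F_\sigma]\le\zeta$ for all stopping times $\tau\in[\sigma,\sigma']$ and all equivalent local martingale measures $\mathbb Q$ of the market on $[\sigma,\sigma']$. Then $\zeta+\int_\sigma^\cdot\pi\cdot d\hW\ge L$ on $[\sigma,\sigma']$ for some portfolio $\pi$.
\end{itemize}

\subsection{Sustainability constraint}

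A \emph{surplus process} is an adapted, c\`adl\`ag, nondecreasing process starting from $0$. As suggested in \cite[Section 3.2]{HKM22}, we replace the floor by a superhedge. We take the smallest one, and keep track of the money it releases.

\begin{Lemma}\label{floor}
There are a process $\K^*\ge\K$, a portfolio $\phi$ and a locally bounded surplus process $A$ with
\begin{equation}\label{kstar}
d(D_t\K^*_t)=D_t(C_t-P^{min}_t)dt+\phi_t\cdot d\hW_t-dA_t ,
\end{equation}
such that every fund with $\rho\ge1$ that starts at some date and stays above $\K$ also stays above $\K^*$.
\end{Lemma}

\begin{proof}
By feasibility there is a fund $\bar F\ge\K$ paying $\rho=1$: leave any extra pension in the bank account. Put $G=D(\bar F-\K)$. Let $\mathcal S$ be the set of c\`adl\`ag adapted $M$ such that $0\le M\le G$ and $YM$ is a local submartingale for all $Y\in\mathcal Y$. This set contains $0$ and is stable under maxima. It therefore contains an increasing sequence whose limit $M^\infty$ is the essential supremum of $\mathcal S$ at every rational time.

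Fix $Y\in\mathcal Y$. Stopped when $YG$ reaches a given level, $YM^\infty$ is an increasing limit of uniformly bounded submartingales, hence a submartingale. By Doob's regularization theorem and the continuity of $G$, the right limits of $M^\infty$ along the rationals define a largest element $\bar M$ of $\mathcal S$. By (OD), $\K^*=\bar F-\bar M/D$ satisfies \eqref{kstar}.

Let $F\ge\K$ start at $t$. Then $D(\bar F-F)$ evolves as an integral against $\hW$ plus a nondecreasing process. Hence $D(\bar F-F)^+\one_{[t,\infty)}$ belongs to $\mathcal S$ and lies below $\bar M$, so $F\ge\K^*$.
\end{proof}

It follows that $\K^*$ is the smallest process above $\K$ of the form \eqref{kstar}. We call $A$ the \emph{surplus of the scheme}. The case solved in \cite{HKM22} is $A=0$. In general $A$ need not be superreplicable, even on a bounded interval.

\begin{Example}\label{ex1}
If $\K=0$ and $C\ge P^{min}$, then $\K^*=0$ and $dA_t=D_t(C_t-P_t^{min})dt$.
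\end{Example}

\begin{Example}\label{ex2}
Let $r$ be constant and let $C$, $P^{min}$, $\K$ be proportional to $e^{gt}$, with $a:=C_0-P_0^{min}+(r-g)\K_0>0$. Then $\K^*=\K$ and $dA_t=ae^{(g-r)t}dt$.
\end{Example}

\subsection{Strategies of the planner}

We describe a strategy by the discounted cushion $X=D(F-\K^*)$ and the discounted extra pension $c=D(\rho-1)P^{min}$.

\begin{Definition}
Let $B$ be a surplus process and let $\xi\ge0$ be finite and $\F_t$-measurable. The set $\A(t,\xi;B)$ of \emph{plans} consists of the pairs $(X,c)$, with $c\ge0$ progressively measurable, such that for some portfolio $\pi$
\[
X_s=\xi+B_s-B_t-\int_t^sc_udu+\int_t^s\pi_u\cdot d\hW_u\ \ge0,\qquad s\ge t .
\]
\end{Definition}

By Lemma \ref{floor}, the strategies with $\rho\ge1$ and $F\ge\K$ correspond exactly to the plans with $B=A$. Plans can be added (capitals and surpluses add up), concatenated in time, and pasted along countable $\F_t$-partitions. If the resources $\xi+B_s-B_t$ are increased, the same $(\pi,c)$ gives a plan with a larger cushion. We use these facts freely, as well as the following two.
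\begin{itemize}
\item[(P1)] If $\xi=0$ and $B$ is constant on $[t,\tau)$ for a stopping time $\tau$, then $X$, $c$, $\pi$ vanish on $[t,\tau)$. Indeed, $Y^0\int_t^{\cdot\wedge\tau}\pi\cdot d\hW$ is a nonnegative local martingale starting from $0$.
\item[(P2)] Let $\bar Y=YG$, where $Y\in\mathcal Y$ and $G>0$ is adapted, c\`adl\`ag and nonincreasing. Integration by parts, localization and Fatou's lemma give $\E[\bar Y_TX_T+\int_0^T\bar Yc\,ds]\le\bar Y_0x+\E\int_0^T\bar Y dB$ on $\A(0,x;B)$.
\end{itemize}

The next lemma takes the place of linearity in all that follows. Each source of money buys shares in the fund, and so receives its own part of the gains and of the pensions.

\begin{Lemma}[Splitting]\label{split}
$\A(t,\xi^1+\xi^2;B^1+B^2)=\A(t,\xi^1;B^1)+\A(t,\xi^2;B^2)$.
\end{Lemma}

\begin{proof}
Take $(X,c)$ in the left-hand side and put $dS=\pi\cdot d\hW-c\,ds$. For $\eps>0$ let $G=\mathcal E(\int_t^\cdot dS/(X_-+\eps))>0$. Uniqueness for linear equations gives
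\[
X+\eps=G\Big(\xi^1+\xi^2+\eps+\int_t^\cdot G^{-1}d(B^1+B^2)\Big).
\]
Thus $X^{2,\eps}=G(\xi^2+\int_t^\cdot G^{-1}dB^2)$ lies in $[0,X+\eps]$. It satisfies $dX^{2,\eps}=\alpha^\eps dS+dB^2$, with $\alpha^\eps=X^{2,\eps}_-/(X_-+\eps)\in[0,1]$. By (K), forward convex combinations of $(\alpha^{1/j})$ converge a.e.\ to some $\alpha$. By dominated convergence for stochastic integrals, $X^2=\xi^2+B^2-B^2_t+\int_t^\cdot\alpha\,dS$ satisfies $0\le X^2\le X$. The required plans are $(X-X^2,(1-\alpha)c)$ and $(X^2,\alpha c)$. The other inclusion is clear.
\end{proof}

\section{The planner's dynamic criteria}\label{s2}

\subsection{Consistency}

Let $V(t,\rho)$ be the aggregate utility of the pensioners alive at $t$, for instance a weighted integral of cohort utilities as in \cite{HKM22}. We assume only that $V$ is progressively measurable, and finite, continuous, concave and nondecreasing in $\rho\in[1,\infty)$. The gain over the guarantee is
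\[
v(t,c)=V\big(t,1+c/(D_tP^{min}_t)\big)-V(t,1)\ \ge0 .
\]

A \emph{dynamic utility} is a family of $\F_t$-measurable random functions $U(t,\cdot):[0,\infty)\to[0,\infty)$ that are continuous, concave and nondecreasing, with $U(0,x)=o(x)$ as $x\to\infty$. Its argument is the cushion. Two families that agree a.s.\ at each date are identified. Note that $U(t,\cdot)$ and $v(t,\cdot)$ are subadditive.

\begin{Definition}\label{cons}
A dynamic utility $U$ is a \emph{pension criterion} if, for all $t\ge0$ and all finite $\F_t$-measurable $\xi\ge0$:
\begin{itemize}
\item[(i)] $\E_t[U(T,X_T)+\int_t^Tv(s,c_s)ds]\le U(t,\xi)$ for all $T\ge t$ and $(X,c)\in\A(t,\xi;A)$;
\item[(ii)] some plan in $\A(t,\xi;A)$, called optimal, gives equality for all $T\ge t$;
\item[(iii)] $\E U(T,0)\to0$ as $T\to\infty$.
\end{itemize}
\end{Definition}

Conditions (i) and (ii) are the usual supermartingale and martingale requirements, imposed from every date and state. Condition (iii) and the use of $v$ instead of $V$ are normalizations. Indeed, suppose that (i) and (ii) hold with some $V\ge0$ in place of $v$. Then $\E_t[U(T,0)+\int_t^TV(s,1)ds]$ decreases in $T$ to a limit $m_t\le U(t,0)$, and $m_t+\int_0^tV(s,1)ds$ is a martingale. So $U-m$ is a pension criterion with the same optimal plans.

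\subsection{Investment criteria}

An \emph{investment criterion} $H$ is a pension criterion for the data $A=0$, $v=0$. In other words, it is a nonnegative forward utility of the market alone, with $H(t,0)=0$. Its optimal plans can be taken with $c=0$. The value that $H$ assigns to a surplus process $B$ is
\[
\Gamma_H(B)=\sup_{T\ge0}\ \sup_{(X,0)\in\A(0,0;B)}\E H(T,X_T).
\]
Allowing $c\ne0$ would not change it. The inner supremum is nondecreasing in $T$, since a plan can be continued $H$-optimally.

For integers $k\ge1$, define the \emph{tails} of $A$ by
\[
B^k_t=A_t-\min(A_{t\wedge k},k),\qquad \tau_k=k\wedge\inf\{t:A_t>k\}.
\]
The processes $B^k$, $A-B^k$ and $B^k-B^{k+1}$ are surplus processes. Moreover $A-B^k\le k$, the tail $B^k$ vanishes on $[0,\tau_k)$, and $\tau_k\uparrow\infty$.

\begin{Definition}
An investment criterion $H$ is \emph{compatible} with the scheme if $\Gamma_H(B^k)\to0$.
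\end{Definition}

This condition does not involve $V$. By Lemma \ref{split} it implies $\Gamma_H(A)\le H(0,k)+\Gamma_H(B^k)<\infty$ for large $k$.

\section{Classification of PAYG pension criteria}\label{s3}

\subsection{Main results}

Let $w(x)=\sup\{\E\int_0^\infty v(s,c_s)ds:(X,c)\in\A(0,x;A)\}$, and consider the condition
\begin{equation}\label{W}
w(x)<\infty\ \text{ for all }x\ge0,\qquad w(x)=o(x)\ \text{ as }x\to\infty .
\end{equation}

\begin{Theorem}\label{main}
A pension criterion exists if and only if \eqref{W} holds. In that case the formulas
\begin{align}
H(t,\xi)&=\esssup_{(X,c)\in\A(t,\xi;0)}\ \lim_{T\to\infty}\E_tU(T,X_T),\label{down}\\
U(t,\xi)&=\esssup_{(X,c)\in\A(t,\xi;A)}\Big\{\E_t\int_t^\infty v(s,c_s)ds+\lim_{T\to\infty}\E_tH(T,X_T)\Big\}\label{up}
\end{align}
define mutually inverse, order-preserving bijections between the pension criteria $U$ and the compatible investment criteria $H$. The limits exist in probability and the suprema are attained.
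\end{Theorem}

We call $H$ the \emph{legacy} of $U$. It measures the value the planner gives to reserves beyond every horizon. The choice $H=0$ gives the classical infinite-horizon problem.

Compatibility can be decided without solving a control problem with income. Given $B$ and a step $h>0$, put $t_i=ih$ and $b_i=B_{t_i}-B_{t_{i-1}}$. The \emph{myopic fund} is defined by $\bar X_0=0$ and $\bar X_i=\bar X_i^-+b_i$, where $\bar X_i^-$ is the value at $t_i$ of any $H$-optimal plan with $c=0$ in $\A(t_{i-1},\bar X_{i-1};0)$. This fund is invested as if no further surplus would ever arrive.

\begin{Theorem}\label{myopic}
For an investment criterion $H$ and a surplus process $B$, let $\bar\Gamma_H(B)=\sup_{h,n}\E H(t_n,\bar X_n)$. Then
\[
\bar\Gamma_H(B)\le\Gamma_H(B)\le2\,\bar\Gamma_H(B).
\]
In particular, $H$ is compatible if and only if $\bar\Gamma_H(B^k)\to0$.
\end{Theorem}

The theorems are proved in Sections \ref{pfmain} and \ref{pfmy}. We first record what the classification says about policies.

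\begin{Corollary}\label{cor}
Let $U$ be a pension criterion with legacy $H$.
\begin{itemize}
\item[(i)] $U(t,x)$ is the increasing limit, as $T\to\infty$, of the backward values
\[
\esssup_{\A(t,x;A)}\E_t\Big[\int_t^Tv(s,c_s)ds+H(T,X_T)\Big].
\]
\item[(ii)] Let $V(t,\cdot)$ be strictly concave. Then the optimal extra pension $c^*$ from $(0,x)$ is unique. If $c^T$ solves the backward problem from $(0,x)$ up to an error tending to $0$, then $c^T\to c^*$ in $dt\otimes d\mathbb P$-measure on bounded time intervals.
\item[(iii)] If $U^\circ$ is the criterion with the same $v$ and $H$ but with zero surplus, then $0\le U(t,x)-U^\circ(t,x)\le U(t,0)$.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Continuing a plan $H$-optimally after $T$ shows that the backward values increase and are at most \eqref{up}. A maximizer of \eqref{up} shows that they converge to it.

(ii) Continue $c^T$ in the same way, with no extra pension after $T$. This gives a maximizing family for \eqref{up}. Every optimal plan maximizes \eqref{up}, by Step 5 of Section \ref{pfmain}. Comparing with the midpoint of the two plans gives
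\[
\E\int_0^\infty\Big[v\Big(s,\frac{c_s^T+c_s^*}2\Big)-\frac{v(s,c^T_s)+v(s,c_s^*)}2\Big]ds\to0 .
\]
The integrand is positive when $c^T_s\neq c_s^*$ and increases as $c^T_s$ moves away from $c^*_s$. This gives the convergence, and hence the uniqueness.

(iii) The lower bound is clear. For the upper bound, split a plan into parts in $\A(t,x;0)$ and $\A(t,0;A)$ and use subadditivity in \eqref{up}.
\end{proof}

\begin{Remark}
Take $\eta=0$, $v=0$ and $A_t=t$. The investment criterion $H=1-e^{-x}$ has $\Gamma_H(A)=\Gamma_H(B^k)=1$, so finiteness of $\Gamma_H(A)$ does not imply compatibility. The field $U(t,x)=-e^{t-x}$ satisfies (i) and (ii) of Definition \ref{cons}, yet \eqref{down} equals $-\infty$. So nonnegativity cannot simply be dropped from Theorem \ref{main}.
\end{Remark}

\subsection{Optimization with a reward at infinity}

\begin{Lemma}\label{compact}
Let $(X^j,c^j)\in\A(t,\xi_j;A)$ with $\xi_j\to\xi<\infty$ a.s. After passing to forward convex combinations, there is $(X,c)\in\A(t,\xi;A)$ such that $c^j\to c$ a.e.\ and, for every integer $T\ge t$, $X^j_T$ converges a.s.\ to a limit at most $X_T$.
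\end{Lemma}

\begin{proof}
Cut $[t,\infty)$ at the integers and at a sequence of stopping times localizing $A$ and $\int\|\eta\|^2ds$. By (K) we may assume that $c^j\to c$ a.e.\ and that $X^j_\sigma\to\zeta_\sigma\in[0,\infty]$ at each cutting time $\sigma$.

Let $[\sigma,\sigma']$ be one of the intervals, with $A_{\sigma'}-A_\sigma\le K$ for a constant $K$. Assume inductively that $\zeta_\sigma<\infty$. Put
\[
L_s=K-(A_s-A_\sigma)+\int_\sigma^sc_udu+\zeta_{\sigma'}\one_{s=\sigma'}\ \ge0,
\]
and define $L^j$ likewise from $c^j$ and $X^j_{\sigma'}$. Then $0\le L^j\le K+X^j_\sigma+\int_\sigma^\cdot\pi^j\cdot d\hW$. Fatou's lemma gives $\E^{\mathbb Q}[L_\tau|\F_\sigma]\le K+\zeta_\sigma$ for all $\mathbb Q$ and $\tau$ in (SH). In particular $L$ is finite. By (SH), there is a plan on $[\sigma,\sigma']$ that starts from $\zeta_\sigma$, pays $c$ and ends above $\zeta_{\sigma'}$. Concatenate these plans, keeping any excess in the bank account.
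\end{proof}

Call a family of nonnegative functions on a measure space \emph{tame} if the supremum of $\int\max(g_1,\dots,g_n)$ over its $n$-tuples is finite and $o(n)$. The next argument is in the spirit of \cite{KS03}.

\begin{Lemma}\label{ui}
If a sequence $(g_j)$ in a tame family converges a.e.\ to $g$, then it converges in $L^1$.
\end{Lemma}

\begin{proof}
By Fatou's lemma $g$ is integrable, so $\int(g-g_j)^+\to0$. Suppose $\int(g_j-g)^+\ge2\eps>0$ along a subsequence. For any integrable $G\ge g$ we have $(g_j-G)^+=(g_j-g)^+-(g_j\wedge G-g)^+$. By dominated convergence, $\int(g_j-G)^+\ge\eps$ for some $j$. Inductively we find $j_1,j_2,\dots$ with $\int\max(g,g_{j_1},\dots,g_{j_n})\ge n\eps$. This contradicts tameness.
\end{proof}

\begin{Lemma}\label{tails}
Assume \eqref{W}. Then $w_k:=\sup_{\A(0,0;B^k)}\E\int_0^\infty v(s,c_s)ds$ tends to $0$. For each $x$, the family $\{v(\cdot,c):(X,c)\in\A(0,x;A)\}$ is tame for $dt\otimes d\mathbb P$.
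\end{Lemma}

\begin{proof}
The sequence $w_k$ is nonincreasing. Suppose $w_k>\eps>0$ for all $k$. By (P1) and monotone convergence, there are $k_1<k_2<\cdots$ and plans $(X^j,c^j)\in\A(0,0;B^{k_j})$ with $\E\int_{I_j}v(s,c^j_s)ds>\eps$, where $I_j=[\tau_{k_j},\tau_{k_{j+1}})$. Split the $j$-th plan along $B^{k_j}=(B^{k_j}-B^{k_{j+1}})+B^{k_{j+1}}$. By (P1), its first part still pays $c^j$ on $I_j$. The sum of $n$ such first parts uses a surplus at most $A$, and the $I_j$ are disjoint. Hence $w(0)\ge n\eps$ for all $n$, a contradiction.

Now take $n$ plans in $\A(0,x;A)$. Split each into parts in $\A(0,x;A-B^k)$ and $\A(0,0;B^k)$. The sum of the first parts can be financed by the capital $n(x+k)$ alone. By subadditivity,
\begin{equation}\label{tame}
\E\int_0^\infty\max_{i\le n}v(s,c^i_s)ds\le w(n(x+k))+nw_k .
\end{equation}
Divide by $n$, let $n\to\infty$, and then let $k\to\infty$.
\end{proof}

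The next proposition serves for both \eqref{down} and \eqref{up}. For \eqref{down} it is applied to the data $A=0$, $v=0$.

\begin{Proposition}\label{value}
Assume \eqref{W}. Let $\Phi$ be a dynamic utility, and let $\Pi_t\ge0$ be integrable and $\F_t$-measurable with $\E\Pi_t\to0$. Suppose that
\begin{itemize}
\item[(a)] $\E_t\Phi(T,X_T)\le\Phi(t,\xi)+\Pi_t$ for all $t\le T$, all $\xi$ and all $(X,c)\in\A(t,\xi;A)$;
\item[(b)] $\{\Phi(T,X_T):(X,c)\in\A(0,x;A)\}$ is tame for all $T$ and $x$.
\end{itemize}
Then the limit in
\[
\J_t(X,c)=\E_t\int_t^\infty v(s,c_s)ds+\lim_{T\to\infty}\E_t\Phi(T,X_T)
\]
exists in probability, and in $L^1$ if $\xi$ is bounded. The value $J(t,\xi)=\esssup_{\A(t,\xi;A)}\J_t$ is attained. It defines a dynamic utility satisfying (i) and (ii) of Definition \ref{cons}.
\end{Proposition}

\begin{proof}
By pasting, we may assume $\xi\le x$ for a constant $x$. A plan from $(t,\xi)$ is then dominated by a plan from $(0,x)$ that does nothing before $t$. So (b) and Lemma \ref{tails} apply to such plans.

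\emph{The limit.} Fix $s\ge t$ and put $a_T=\E_s\Phi(T,X_T)$ for $T\geq s$. By (a), $a_{T'}\le a_T+\E_s\Pi_T$ for $T'\ge T$. Hence $\E a_T$ converges and $\E(a_{T'}-a_T)^+\le\E\Pi_T$, so $(a_T)$ is Cauchy in $L^1$. It follows that
\begin{align}
\J_t(X,c)&=\E_t\Big[\int_t^sv(u,c_u)du+\J_s(X,c)\Big],\label{tower}\\
\E\J_t(X,c)&\le\E\int_t^\infty v(u,c_u)du+\E\Phi(T,X_T)+\E\Pi_T .\label{bound}
\end{align}

\emph{Attainment.} Let $(X^j,c^j)$ and $(X,c)$ be as in Lemma \ref{compact}, with $\xi_j\le x$. The functional $\E\J_t$ is concave, so forward convex combinations do not lower its lower limit. By \eqref{bound} and Lemma \ref{ui}, for each integer $T\ge t$,
\[
\liminf_j\E\J_t(X^j,c^j)\le\E\int_t^\infty v(u,c_u)du+\E\Phi(T,X_T)+\E\Pi_T .
\]
The right-hand side tends to $\E\J_t(X,c)$ as $T\to\infty$. Applied to a maximizing sequence, this shows that $\E\J_t$ has a maximizer. By pasting, that plan attains $J(t,\xi)$. Applied to maximizers from $\xi_j=1/j$, it shows that $\E J(t,0+)\le\E J(t,0)$.

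\emph{The field $J$.} On the nonnegative rationals, $J(t,\cdot)$ is a.s.\ finite, concave and nondecreasing. We have just seen that it is continuous at $0$, so it extends continuously to $[0,\infty)$. Approximating $\xi$ from both sides by rational-valued variables shows that $J(t,\xi)$ is this extension evaluated at $\xi$. Also $J(0,x)\le w(x)+\Phi(0,x)+\Pi_0=o(x)$.

\emph{Consistency.} Follow any plan until $T$ and then a maximizer from $(T,X_T)$. By \eqref{tower}, this gives (i). Along a maximizer from $(t,\xi)$, \eqref{tower} and $\J_T\le J(T,X_T)$ give the reverse inequality, hence (ii).
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

If $U$ is a pension criterion, then $w\le U(0,\cdot)$, so \eqref{W} is necessary. Assume \eqref{W} from now on. Sufficiency will follow from Step 3 with $H=0$. Both formulas clearly preserve order.

\paragraph{Step 1: \eqref{down} is an investment criterion.}
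Let $U$ be a pension criterion. Apply Proposition \ref{value} to the data $A=0$, $v=0$, with $\Phi=U$ and $\Pi=0$. Condition (a) follows from Definition \ref{cons}(i). Condition (b) holds because, for plans in $\A(0,x;0)$,
\[
\E\max_{i\le n}U(T,X^i_T)\le\E U\Big(T,\sum_{i\le n}X_T^i\Big)\le U(0,nx).
\]
By (P1) and Definition \ref{cons}(iii), $H(t,0)=0$. Thus $H$ is an investment criterion, and $H\le U$.

\paragraph{Step 2: this $H$ is compatible.}
Fix $S>0$. Let $(X^*,c^*)$ be $U$-optimal from $(0,0)$, and put $G=U(S,X_S^*)+\int_0^Sv(s,c_s^*)ds$, so that $\E G=U(0,0)$. Let $(X,0)\in\A(0,0;B^k)$ have portfolio $\pi$. By (P1) it vanishes before $\tau_k$.

Consider the strategy that follows the optimal plan before $\tau_k$ and uses $(\pi,0)$ afterwards. For $s\ge\tau_k$ its cushion is
\[
X^*_{\tau_k-}+A_s-A_{\tau_k-}+\int_{\tau_k}^s\pi\cdot d\hW\ \ge X_s\ \ge 0 .
\]
So it is a plan in $\A(0,0;A)$, and Definition \ref{cons}(i) gives
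\[
\E[G\one_{\tau_k>S}]+\E[U(S,X_S)\one_{\tau_k\le S}]\le\E G .
\]
Since $X_S=0$ on $\{\tau_k>S\}$, we obtain for all $T\ge S$
\[
\E H(T,X_T)\le\E U(T,X_T)\le\E U(S,X_S)\le\E U(S,0)+\E[G\one_{\tau_k\le S}].
\]
Hence $\limsup_k\Gamma_H(B^k)\le\E U(S,0)$. Let $S\to\infty$.

\paragraph{Step 3: \eqref{up} is a pension criterion.}
Now let $H$ be any compatible investment criterion. Put
\[
\Pi_t=\esssup\{\E_tH(T,X_T):T\ge t,\ (X,c)\in\A(t,0;A)\}.
\]
This family is directed upward, by $H$-optimal continuation and pasting. Therefore $\E\Pi_t\le\Gamma_H(A-A_{\cdot\wedge t})<\infty$. Since $A-A_{\cdot\wedge t}\le B^k$ for $t\ge k$, we get $\E\Pi_t\to0$.

We apply Proposition \ref{value} with $\Phi=H$. Condition (a) follows by splitting a plan into parts in $\A(t,\xi;0)$ and $\A(t,0;A)$. Condition (b) follows, as in \eqref{tame}, from
\[
\E\max_{i\le n}H(T,X^i_T)\le H(0,n(x+k))+n\Gamma_H(B^k).
\]
Let $J$ be the right-hand side of \eqref{up}. For $t\ge k$ we have $\E J(t,0)\le w_k+\Gamma_H(B^k)$, which tends to $0$. So $J$ is a pension criterion.

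\paragraph{Step 4: the legacy of $J$ is $H$.}
Investing $H$-optimally and leaving the surplus in the bank account shows that $J\ge H$. Let $(X,c)\in\A(t,x;0)$, and let $c^T$ be the extra pension of a maximizer of \eqref{up} from $(T,X_T)$. By (a),
\[
0\le\E\big[J(T,X_T)-H(T,X_T)\big]\le\E\int_T^\infty v(s,c^T_s)ds+\E\Pi_T .
\]
Each $c^T\one_{[T,\infty)}$ is paid by a plan in $\A(0,x;A)$, and these processes tend to $0$ pointwise. By Lemmas \ref{ui} and \ref{tails}, the right-hand side tends to $0$. Thus \eqref{down} gives the same result for $J$ as for $H$. By consistency of $H$, that result is $H(t,x)$.

\paragraph{Step 5: a criterion is determined by its legacy.}
Let $U$ be a pension criterion, $H$ its legacy, and $J$ the criterion built from $H$ in Step 3. Since $H\le U$, Definition \ref{cons}(i) gives $J\le U$.

Let $(X,c)$ be $U$-optimal from $(t,x)$, and fix $S\ge t$. After $S$, split $X=X'+X''$ into parts in $\A(S,X_S;0)$ and $\A(S,0;A)$. The variables $\E_SU(T,X'_T)$ are dominated by $U(S,X_S)\in L^1$, and by \eqref{down} their limit is at most $H(S,X_S)$. Also $\E U(T,X''_T)\le\E U(S,0)$. By subadditivity,
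\[
\lim_{T\to\infty}\E U(T,X_T)\le\E H(S,X_S)+\E U(S,0).
\]
Letting $S\to\infty$ and using optimality, we find
\begin{align*}
\E U(t,x)&=\E\int_t^\infty v(s,c_s)ds+\lim_T\E U(T,X_T)\\
&\le\E\int_t^\infty v(s,c_s)ds+\lim_S\E H(S,X_S)\ \le\ \E J(t,x).
\end{align*}
Hence $U=J$, and $(X,c)$ maximizes \eqref{up}. \qed

\subsection{Proof of Theorem \ref{myopic}}\label{pfmy}

The argument adapts the analysis of the greedy algorithm for submodular maximization \cite{FNW78}. The myopic fund is a plan for the delayed surplus $B^h_s=B_{h\lfloor s/h\rfloor}\le B_s$, which gives the lower bound. For the upper bound, assume $\bar\Gamma_H(B)<\infty$.

Fix $T=t_n$ and $\eps>0$, and first let $(X,0)\in\A(0,\eps;B^h)$. By Lemma \ref{split} and (P1), $X=N^0+\dots+N^n$ on $[0,T]$. Here $N^0$ is self-financing from $(0,\eps)$, and for $i\ge1$, $N^i$ is self-financing from $(t_i,b_i)$ and zero before. For $1\le i\le j\le n$ put
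\[
\Delta^i_j=H(t_j,\bar X_j+N^i_{t_j})-H(t_j,\bar X_j).
\]
By concavity,
\begin{equation}\label{greedy}
H(T,X_T)\le H(T,N_T^0)+H(T,\bar X_n)+\sum_{i=1}^n\Delta^i_n .
\end{equation}
For $j>i$, concavity and $\bar X_j\ge\bar X_j^-$ give
\[
\E\Delta^i_j\le\E\big[H(t_j,\bar X^-_j+N^i_{t_j})-H(t_j,\bar X_j^-)\big]\le\E\Delta^i_{j-1}.
\]
The last step uses Definition \ref{cons}(i) for the first term and optimality for the second. By concavity again, $\Delta_i^i\le H(t_i,\bar X_i)-H(t_i,\bar X_i^-)$. Since $\E H(t_i,\bar X_i^-)=\E H(t_{i-1},\bar X_{i-1})$, the sum telescopes and $\sum_i\E\Delta_n^i\le\E H(T,\bar X_n)$. So \eqref{greedy} yields
\begin{equation}\label{two}
\E H(T,X_T)\le H(0,\eps)+2\bar\Gamma_H(B).
\end{equation}

Now let $(X,0)\in\A(0,0;B)$ have portfolio $\pi$, and take $h=T/n$. Define $(X^h,0)\in\A(0,\eps;B^h)$ by using $\pi$ until the cushion first vanishes, and no risky asset afterwards. Before that time,
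\[
X^h_s=\eps+X_{t_i}+\int_{t_i}^s\pi\cdot d\hW,\qquad t_i\le s<t_{i+1}.
\]
The integral process is uniformly continuous on $[0,T]$. Hence $X^h_T=X_T+\eps$ with probability tending to one as $n\to\infty$. By Fatou's lemma \eqref{two} holds for $X$. Let $\eps\to0$. \qed

\section{Application to CRRA utilities and their mixtures}\label{s4}

\subsection{Dynamic CRRA legacies}

Let $\theta\in(0,1)$ and $p=1-\theta$. Let $\delta$ be progressively measurable and locally square integrable, with projections $\delta^{\mathcal R}$ on $\mathcal R$ and $\delta^\perp$ on $\mathcal R^\perp$. Put
\[
N=\mathcal E\Big(\int\frac{\eta+\delta^{\mathcal R}}\theta\cdot d\hW\Big),\qquad Y=Y^{\delta^\perp},\qquad L=YN,
\]
and assume that $L$ is a martingale. The usual CRRA forward utility with volatility $\delta$ is
\begin{equation}\label{power}
H(t,x)=\frac{L_t}p\Big(\frac x{N_t}\Big)^p=Z_t\frac{x^p}p,\qquad
\frac{dZ_t}{Z_t}=-\frac p{2\theta}\|\eta_t+\delta_t^{\mathcal R}\|^2dt+\delta_t\cdot dW_t .
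\end{equation}
By Jensen's inequality under the weight $L$, it is an investment criterion, and its optimal wealth is proportional to $N$.

\begin{Theorem}\label{crra}
Assume \eqref{W}. The utility \eqref{power} is the legacy of a pension criterion if and only if
\[
\Lambda(A):=\lim_{T\to\infty}\E\Big[L_T\Big(\int_0^T\frac{dA_t}{N_t}\Big)^{p}\,\Big]<\infty .
\]
\end{Theorem}

\begin{proof}
We first show that $\Lambda(B)\le p\,\Gamma_H(B)\le(2-p)\Lambda(B)$ for every surplus process $B$. This is a form of Lenglart's inequality \cite{Len77}. The plan $X=N\int dB/N$ gives the lower bound. For the upper bound, put $\alpha=\eps+\int dB/N$ and $\bar Y=Y\alpha^{p-1}$. The tangent line to $H(T,\cdot)$ at $N_T\alpha_T$ gives
\[
H(T,X_T)\le\frac{1-p}pL_T\alpha_T^p+\bar Y_TX_T .
\]
By (P2) and the martingale property of $L$,
\[
\E[\bar Y_TX_T]\le\E\int_0^TL\alpha^{p-1}d\alpha=\E\Big[L_T\int_0^T\alpha^{p-1}d\alpha\Big]\le\frac1p\E[L_T\alpha_T^p].
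\]
Letting $\eps\to0$ proves the upper bound.

Compatibility therefore implies $\Lambda(A)<\infty$. Conversely, assume $\Lambda(A)<\infty$. The reverse Minkowski inequality gives $\Lambda(B^k)^{1/p}\le\Lambda(A)^{1/p}-\Lambda(A-B^k)^{1/p}$. By monotone convergence $\Lambda(A-B^k)\uparrow\Lambda(A)$, so $\Gamma_H(B^k)\to0$. Theorem \ref{main} concludes.
\end{proof}

\paragraph{Example \ref{ex1}, continued.}
Let $r,\mathcal R,\eta,\delta$ be constant. Let $C-P^{min}$ be a positive geometric Brownian motion with drift $g$ and volatility vector $\varsigma$, not necessarily in $\mathcal R$. Write $dA_t=e_tdt$. Under the weight $L$, the ratio $e_t/N_t$ has the form $e_0\exp(s\beta_t-\mu t)$ for a Brownian motion $\beta$. Its integral over $[0,\infty)$ is infinite if $\mu\le0$. If $\mu>0$ and $s\neq0$, the integral has the law of a constant divided by a gamma variable of shape $2\mu/s^2$ \cite{Duf90}. So in all cases $\Lambda(A)<\infty$ exactly when $\mu>ps^2/2$, that is, when $\E[L_t(e_t/N_t)^p]=\E[Z_te_t^p]$ decays exponentially. The test becomes
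\[
g<r+\frac{\|\eta+\delta^{\mathcal R}\|^2}{2\theta}+\frac\theta2\|\varsigma\|^2-\varsigma\cdot\delta .
\]

\subsection{Deterministic criteria}

Now let $\mathcal R$ and $\eta\ne0$ be constant, and choose the unit of time so that $\|\eta\|=1$. Then $\beta=\eta\cdot W$ is a Brownian motion and $Y^0_t=e^{-\beta_t-t/2}$. A tilde denotes the conjugate $\tilde\Phi(y)=\sup_{x\ge0}(\Phi(x)-xy)$.

A \emph{Widder measure} is a measure $m$ on $(0,\infty)$ with $\int y^{-q}m(dq)<\infty$ for all $y>0$. Put
\[
H^m(t,x)=\inf_{y>0}\Big\{xy+\int y^{-q}e^{-q(q+1)t/2}m(dq)\Big\}.
\]
These are the nonnegative time-monotone utilities of \cite{MZ10}. An atom at $q$ corresponds to the risk aversion $1/(1+q)$.

\begin{Theorem}\label{widder}
In this constant market the following hold.
\begin{itemize}
\item[(i)] Let $A$ and $v$ be deterministic and satisfy \eqref{W}. Formula \eqref{up} with $H=H^m$ is a bijection from the Widder measures with $H^m$ compatible onto the deterministic pension criteria. Two deterministic criteria with the same initial utility $u$ coincide, provided $u(x)=O(x^p)$ at infinity for some $p\in(0,1)$.
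\item[(ii)] Let $A$ be possibly random, with $\E\int_0^\infty e^{-t/2-K\sqrt t}dA_t<\infty$ for some $K\ge0$. Then every $H^m$ is compatible.
\item[(iii)] Let $dA_t=ae^{\kappa t/2}dt$ with $a>0$. If $\kappa\le1$, every $H^m$ is compatible. If $\kappa>1$, then $H^m$ is compatible if and only if
\begin{equation}\label{wiener}
\sum_{n\ge1}m\big((0,\kappa-1+1/n]\big)^{1/\kappa}<\infty .
\end{equation}
\end{itemize}
\end{Theorem}

In Example \ref{ex2} and in the original time unit, $\kappa=2(g-r)/\|\eta\|^2$. So $\kappa>1$ means that the scheme grows faster than the growth-optimal portfolio. Every component of the legacy must then have risk aversion below $1/\kappa$, but this is not sufficient. For instance, the density $(q-\kappa+1)^{\alpha-1}$ on $(\kappa-1,\kappa)$, with $\alpha>0$, passes the test exactly when $\alpha>\kappa$.

\begin{proof}[Proof of (i)]
For deterministic $v$ and a deterministic utility function $\Phi$, we have
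\begin{equation}\label{dual}
\sup_{x\ge0}\ \sup_{\A(t,x;0)}\Big\{\E\Big[\int_t^Tv(s,c_s)ds+\Phi(X_T)\Big]-xy\Big\}
=\E\Big[\int_t^T\tilde v\Big(s,y\frac{Y^0_s}{Y^0_t}\Big)ds+\tilde\Phi\Big(y\frac{Y^0_T}{Y^0_t}\Big)\Big].
\end{equation}
Indeed, Fenchel's inequality and (P2) give ``$\le$''. For ``$\ge$'', restrict the suprema defining the conjugates to $[0,K]$. The maximizers can be chosen as bounded functions of $(s,Y^0_s/Y^0_t)$, which are replicable by martingale representation for $\beta$. Then let $K\to\infty$.

Let $H$ be a deterministic investment criterion. As $H(t,\cdot)\le H(0,\cdot)$ is sublinear, the function $f(t,b)=\tilde H(t,e^{-b-t/2})$ is finite and nonnegative. By \eqref{dual} with $v=0$, $f(t,b)=\E f(T,b+\beta_{T-t})$. So $f$ is a nonnegative solution of $f_t+\frac12f_{bb}=0$ on $(0,\infty)\times\mathbb R$. By Widder's theorem \cite{Wid63}, such a solution equals $\int e^{qb-q^2t/2}m(dq)$ for a unique measure $m$ on $\mathbb R$. The mean value identity extends this formula to $t=0$. Since $\tilde H(0,y)\to H(0,0)=0$ as $y\to\infty$, the measure $m$ is carried by $(0,\infty)$. Thus $H=H^m$.

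Conversely, $H^m$ is an investment criterion. Definition \ref{cons}(i) follows from Fenchel's inequality. For $m\ne0$ and $\xi>0$, equality holds along $X_s=-\tilde H^m_y(s,yY_s^0/Y_t^0)$ with $y=H^m_x(t,\xi)$. The other cases are trivial.

Conditioning on the Brownian path up to $t$ shows that, for deterministic data and capital, it suffices in \eqref{down} and \eqref{up} to use plans depending only on later increments. Hence $U$ is deterministic if and only if its legacy is. Theorem \ref{main} now gives the bijection.

Finally, let $u=U(0,\cdot)$. By Corollary \ref{cor}(i), (iii) and \eqref{dual},
\[
0\le\tilde u(y)-\E\int_0^\infty\tilde v(s,yY_s^0)ds-\int y^{-q}m(dq)\le u(0).
\]
If $u(x)=O(x^p)$, then $\tilde u(y)=O(y^{-p/(1-p)})$ at $0$, so $m$ has bounded support. Suppose $m_1$ and $m_2$ give the same $u$. Then $\Psi(z)=\int e^{qz}(m_1-m_2)(dq)$ is entire of exponential type, and is bounded on the real axis and on $\{\mathrm{Re}\,z\le0\}$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, $\Psi$ is bounded, hence constant. As $\Psi(-\infty)=0$, we get $m_1=m_2$.
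\end{proof}

\begin{proof}[Proof of (ii)]
We use a reflected state price density, as in \cite{HP93} and \cite{EJ98}. Put $y(s)=e^{-s/2-K\sqrt s}$, $G_t=\min_{s\le t}y(s)/Y^0_s$ and $\bar Y=Y^0G$, so that $\bar Y_t\le y(t)$. For $\lambda>0$ and $(X,0)\in\A(0,0;B^k)$, Fenchel's inequality and (P2) give
\[
\E H^m(T,X_T)\le\int\lambda^{-q}\,\E\big[e^{q\beta_T-q^2T/2}G_T^{-q}\big]m(dq)+\lambda\,\E\int_0^\infty y(t)dB^k_t .
\]
By Girsanov's theorem and the inequality $qK\sqrt s\le q^2s/4+K^2$, the inner expectation is at most
\[
\E\sup_{s\ge0}e^{-q\beta_s-q^2s+qK\sqrt s}\le e^{K^2}\,\E\sup_{s\ge0}e^{-q\beta_s-\frac34q^2s}=3e^{K^2}.
\]
The equality holds because the supremum of the last exponent is exponentially distributed with rate $3/2$. By dominated convergence, $\E\int y\,dB^k\to0$. Hence $\limsup_k\Gamma_{H^m}(B^k)\le3e^{K^2}\int\lambda^{-q}m(dq)$. Let $\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of (iii)]
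The case $\kappa\le1$ follows from (ii). Let $\kappa>1$ and $m\ne0$. Write $H=H^m$, $q_0=\kappa-1$ and $M(s)=m((0,q_0+s])$. The payments $b_n=A_n-A_{n-1}$ equal $be^{\kappa n/2}$ for a constant $b>0$. Substituting $y=ze^{-\kappa n/2}$ gives
\begin{equation}\label{gamman}
\gamma_n:=H(n,b_n)=\inf_{z>0}\Big\{bz+\int z^{-q}e^{-q(q-q_0)n/2}m(dq)\Big\}.
\end{equation}

\emph{Sufficiency.} Assume \eqref{wiener}. Then $m((0,q_0])=0$. Put
\[
\varphi_n=\int e^{-q_0(q-q_0)n/4}m(dq),\qquad z_n=\max(\varphi_n^{1/\kappa},n^{-2}).
\]
For $q>q_0$ we have $z_n^{-q}\le z_n^{-q_0}n^{2(q-q_0)}$. So, as soon as $2\log n\le q_0n/4$,
\[
\gamma_n\le bz_n+z_n^{-q_0}\varphi_n\le(b+1)z_n .
\]
A dyadic decomposition in $q-q_0$ gives
\[
\varphi_n\le m((0,\infty))e^{-q_0n/4}+\sum_{j\ge0}M(2^{-j})e^{-q_02^{-j}n/8}.
\]
Since $x^{1/\kappa}$ is subadditive, $\sum_n\varphi_n^{1/\kappa}$ is at most a constant times $1+\sum_j2^jM(2^{-j})^{1/\kappa}$. This is finite by \eqref{wiener} and Cauchy condensation. Thus $\sum\gamma_n<\infty$.

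Let $n_k$ be the largest integer strictly below $\tau_k$, which is deterministic here. For large $k$ we have $n_k\ge1$ and $B^k\le\sum_{n\ge n_k}b_{n+1}\one_{[n,\infty)}$. By Lemma \ref{split},
\[
\Gamma_H(B^k)\le\sum_{n\ge n_k}H(n,b_{n+1})\le e^{\kappa/2}\sum_{n\ge n_k}\gamma_n\to0 .
\]

\emph{Necessity.} Let $H$ be compatible. Since $\gamma_n\le\Gamma_H(B^k)$ for $n>k$, we have $\gamma_n\to0$. Separating $z\le1$ from $z>1$ in \eqref{gamman} gives $\gamma_n\ge\min\{b,m((0,q_0])\}$. Hence $m((0,q_0])=0$. It follows that $-y\tilde H_y\ge q_0\tilde H$, or equivalently $xH_x\ge(q_0/\kappa)H$.

Consider the myopic fund for $A$ with step $1$. By Lemma \ref{split}, $\bar X_n^-=\sum_{i<n}N^i_n$, where $N^i$ is self-financing from $(i,b_i)$. Choose $\eps\in(0,1)$ with $1/(1-\eps)<\kappa$. H\"older's inequality and $\E[N_n^iY_n^0/Y_i^0]\le b_i$ give
\[
\E\big[(N^i_n/b_n)^\eps\big]\le\exp\Big(-\frac\eps2\Big(\kappa-\frac1{1-\eps}\Big)(n-i)\Big).
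\]
So $\E[(\bar X_n^-/b_n)^\eps]$ is bounded in $n$, and there is $R$ such that $\mathbb P(\bar X_n^-\le Rb_n)\ge1/2$ for all $n$. On this event,
\[
H(n,\bar X_n)-H(n,\bar X_n^-)\ge b_nH_x(n,(R+1)b_n)\ge\frac{q_0}{\kappa(R+1)}\gamma_n .
\]
The expectations of the left-hand sides telescope to a sum at most $\Gamma_H(A)<\infty$. Hence $\sum\gamma_n<\infty$.

Finally, for $z\le1$ and $q_0<q\le q_0+1/n$, the integrand in \eqref{gamman} is at least $z^{-q_0}e^{-\kappa/2}$. Minimizing in $z$ gives $\gamma_n\ge\min\{b,b'M(1/n)^{1/\kappa}\}$ for a constant $b'>0$. This proves \eqref{wiener}.
\end{proof}

\paragraph{Conclusion}
Among nonnegative concave criteria of sublinear growth, the design of a perpetual PAYG policy separates into two parts. The pensioners' preferences and the surplus decide, through \eqref{W}, whether any criterion exists. The planner's remaining freedom is the choice of one compatible investment criterion. When $V$ is strictly concave, the optimal pension is then a limit of finite-horizon optimal pensions. Two questions are not settled here: the classical regularity of these criteria, and the classification of criteria that are unbounded below, for which \eqref{down} can be infinite.

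\end{document}
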